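\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\XT}{\X_\Theta}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ki}{\mathcal{K}_\infty}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gV}{\nabla V}
\newcommand{\gJ}{\nabla J}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\title{Input to state stability of gradient flows on moving open sets,\\
and LQR policy optimization for drifting plants}
\author{Claude}
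\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Policy gradient methods for the linear quadratic regulator are defined only on the open set of stabilizing gains. If the plant, or an estimate of it, changes during learning, this set moves and could leave the gain behind. We show that this does not happen to the gradient flow, however fast the plant changes, provided that the plant follows a Lipschitz path in a compact set of controllable pairs with the same controllability indices. Under this hypothesis, for every learning rate and every initial stabilizing gain, the gain keeps stabilizing the current (frozen) plant, for both the continuous-time and the discrete-time cost. Moreover, the gradient flows of the discrete-time cost and of the square of the continuous-time cost are input to state stable (ISS) with respect to the rate of change of the plant and to gradient errors, with no smallness condition on either. The ISS result follows from a theorem on semialgebraic losses on moving open sets that satisfy a growth condition and a sensitivity condition.

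The hypothesis on the indices cannot simply be dropped: for the discrete-time cost, an arbitrarily slow drift within a compact set of controllable plants can send the gain to infinity in finite time. In contrast, the natural gradient flow has no finite escape on any compact set of stabilizable plants. As an application, for a discrete-time plant in a known compact convex set that satisfies the hypothesis, we obtain a gradient-flow adaptive controller that is exponentially ISS without persistent excitation and without a restriction on the learning rate.
\end{abstract}

\section{Introduction}

Consider a loss function $V$ that is defined on an open subset of Euclidean space and has a single critical point. Sontag~\cite{sontag22} proved that if both $V$ and $\abs{\gV}$ blow up at the boundary and at infinity, then the gradient flow of $V$ is input to state stable (ISS), in the sense of~\cite{sontag89}, with respect to errors in the gradient. The motivating loss was the cost $J(K)$ of a feedback gain $K$ in the linear quadratic regulator (LQR) problem, whose domain is the set of stabilizing gains. Cui, Jiang, and Sontag~\cite{cjs} later observed that the gradient of the continuous-time cost need not blow up at infinity, and they proved that ISS holds for this cost when the errors are small. In these results the plant is fixed.

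A main reason for learning a controller on line is that the plant changes, or that our estimate of it does. The loss then depends on a parameter $\theta$, which for LQR is the pair $(A,B)$, and the flow becomes
\begin{equation}\label{eq:flow}
\dot x(t)\;=\;-\eta\,\gV(x(t),\theta(t))+u(t).
\end{equation}
Here $\eta>0$ is the learning rate, the gradient is taken in $x$, and $u$ is the gradient error. The new feature is that the \emph{domain} of $V$ moves with $\theta$. There may be no gain that stabilizes all the plants that are visited. So one must first ask whether the solution stays in the domain, and then whether it tracks the minimizer with an ISS estimate in terms of $\dot\theta$ and $u$.

For a drift that is slow enough, depending on $\eta$ and on the initial cost, both answers follow from a perturbation argument on a sublevel set. One can also outrun a fast drift by letting $\eta$ grow quickly enough with the cost. For the flow as it is normally defined, the usual estimates suggest trouble. The sensitivity of $J$ to the plant can be of order $J^2$. Gradient dominance, on the other hand, only bounds $\abs{\gJ}^2$ below by a multiple of $J$ in discrete time~\cite{fazel}, and by a constant in continuous time~\cite{cjs}, when $J$ is large.

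Our main result, Theorem~\ref{thm:lqr}, says that no separation of time scales is needed as long as the structure of the plant is preserved. Suppose that $(A,B)$ follows any Lipschitz path in a compact set of controllable pairs with the same controllability indices. (For single-input plants, this is any compact set of controllable pairs.) Then, for every $\eta>0$ and every initial stabilizing gain, the gradient flow of the cost never leaves the set of gains that stabilize the current plant. For the discrete-time cost, the flow is ISS with respect to $(\dot\theta,u)$, with exponential decay and a polynomial gain. For the continuous-time cost, which fails to give ISS even without drift, the same is true of the flow of $J^2$.

The proof has two parts. First, the feedback group converts a motion of the plant into a motion of the gain. This bounds the sensitivity of the cost to the plant in terms of the gradient with respect to the gain. Second, a semialgebraic loss satisfies an asymptotic form of Euler's identity for homogeneous functions. This shows that the moving boundary can turn a large gain but can hardly lengthen it. Together they give an ISS-Lyapunov function, which is not the loss itself. The second part has nothing to do with LQR, and we present it for general losses (Theorem~\ref{thm:general}).

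A change of structure, unlike speed, can be fatal. We exhibit a discrete-time plant with two states and two inputs, controllable at all times from the second input alone, in which the first actuator fades arbitrarily slowly and the gain escapes to infinity in finite time (Theorem~\ref{thm:escape}). The natural gradient flow has no such escape on any compact set of stabilizable plants, and it is ISS when the drift is slow (Theorem~\ref{thm:natural}).

In these statements, ``stabilizing'' refers to the plant frozen at the current time. The actual closed loop is treated in Section~\ref{sec:adaptive}, where $\theta$ is an estimate of an unknown discrete-time plant in a known convex set. Noise can keep such an estimate moving quickly forever, so it is important there that Theorem~\ref{thm:lqr} allows all rates.

\section{Size functions on moving open sets}

Let $\X\subseteq\R^N\times\R^p$ be open and let $\Theta\subset\R^p$ be compact. We assume that the slice $\X_\theta:=\{x\mid (x,\theta)\in\X\}$ is nonempty for each $\theta\in\Theta$, and we write $\XT:=\X\cap(\R^N\times\Theta)$. Let $\A\subset\XT$ be nonempty and compact; later it will be the graph of the minimizer. Euclidean and Frobenius norms are denoted by $\abs{\cdot}$, and the classes $\ki$ and $\kl$ are as in~\cite{sontag22}.

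\begin{definition}
A function $\omega:\XT\to\R$ is a \emph{size function} if it is continuous, it vanishes on $\A$ and is positive elsewhere, and its sublevel sets are compact.
\end{definition}

The comparison result of~\cite{sontag22} carries over to this setting.

\begin{lemma}\label{lem:compare}
For any two size functions there is an $\alpha\in\ki$ with $\omega_1\le\alpha(\omega_2)$.
\end{lemma}

\begin{proof}
The function $r\mapsto\max\{\omega_1\mid\omega_2\le r\}$ is finite and nondecreasing. It tends to zero as $r\to0$, because the compact sets $\{\omega_2\le r\}$ decrease to $\A$. Any such function has a majorant of class $\ki$.
\end{proof}

Consider a system $\dot x=f(x,\theta,u)$, where $f$ is locally Lipschitz and is defined for $(x,\theta)\in\X$. An \emph{input} consists of a Lipschitz curve $\theta:[0,\infty)\to\Theta$ and a measurable, essentially bounded function $u$. Its magnitude is measured by
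\[
\rho(t):=\abs{\dot\theta(t)}+\abs{u(t)} .
\]
Solutions are required to satisfy $x(t)\in\X_{\theta(t)}$. A solution for which $(x(t),\theta(t))$ stays in a compact subset of $\XT$ on $[0,T)$, $T<\infty$, can be continued past $T$. Differential inequalities are understood to hold for almost all $t$.

\begin{definition}
The system is \emph{ISS} if there are $\beta\in\kl$ and $\gamma\in\ki$ such that, for every input and every $x(0)\in\X_{\theta(0)}$, the solution exists for all $t\ge0$ and
\[
\omega(x(t),\theta(t))\;\le\;\beta\bigl(\omega(x(0),\theta(0)),t\bigr)+\gamma(\norm{\rho}_\infty).
\]
\end{definition}

By Lemma~\ref{lem:compare}, the choice of the size function $\omega$ is immaterial. When $\Theta$ and $\A$ are single points, this is the definition in~\cite{sontag22}. The use of the derivative of an input comes from~\cite{asw}.

\begin{lemma}\label{lem:lyap}
Let $U$ and $D$ be size functions and let $\sigma\in\ki$. Suppose that, along every solution, $U$ is locally absolutely continuous and $\dot U\le-D+\sigma(\rho)$. Then the system is ISS.
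\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compare}, $D\ge\alpha(U)$ for some $\alpha\in\ki$. Put $b:=\alpha^{-1}(2\sigma(\norm\rho_\infty))$. Then $\dot U\le-\alpha(U)/2$ whenever $U\ge b$. The comparison principle~\cite[Lemma 4.4]{lsw} gives $U(t)\le\max\{\beta(U(0),t),b\}$, with $\beta\in\kl$ depending only on $\alpha$. In particular the solution stays in a compact set, so it exists for all time.
\end{proof}

\section{Gradient systems with drift}

\subsection{Assumptions on the loss}

Let $V:\X\to(0,\infty)$ be differentiable, with a locally Lipschitz derivative. We write $\gV$ for its gradient in $x$ and $\partial_\theta V$ for its differential in $\theta$. We suppose that $\Theta$ is contained in a smooth embedded submanifold $M\subseteq\R^p$, possibly open. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $V$, $\Theta$, and $\eta$, but not on states or inputs.

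The first two assumptions say that $V$ is a barrier with a single critical point:
\begin{itemize}
\item[{\bf [SV]}] the sublevel sets of $V$ in $\XT$ are compact;
\item[{\bf [PD]}] for each $\theta\in\Theta$, $V(\cdot,\theta)$ has exactly one critical point $\bar x(\theta)$.
\end{itemize}
By {\bf [SV]} a minimizer exists, so it must be $\bar x(\theta)$. Also by {\bf [SV]}, $V\ge c$ on $\XT$, a fact that we use without comment. From now on $\A$ is the graph of $\bar x$, and
\[
\bar V(\theta):=V(\bar x(\theta),\theta),\qquad W:=V-\bar V .
\]

\begin{lemma}\label{lem:W}
Under {\bf [SV]} and {\bf [PD]}, $\bar V$ is Lipschitz on $\Theta$, $\A$ is compact, and $W$ is a size function.
\end{lemma}

\begin{proof}
For $\theta$ near any given $\theta_0$ we have $\bar V(\theta)\le V(\bar x(\theta_0),\theta)$. Thus $\bar V$ is bounded on $\Theta$, and $\A$ lies in a compact subset of $\X$. Hence there is an $r>0$ such that $\bar V(\theta')\le V(\bar x(\theta),\theta')\le\bar V(\theta)+C\abs{\theta'-\theta}$ whenever $\abs{\theta'-\theta}\le r$. So $\bar V$ is Lipschitz. The sublevel sets of $W$, including $\A$, are then closed subsets of sublevel sets of $V$.
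\end{proof}

The remaining assumptions are quadratic growth, a transport estimate, and tameness:
\begin{itemize}
\item[{\bf [QG]}] $\abs{x}^2\le CV$ on $\XT$;
\item[{\bf [TR]}] $\abs{\partial_\theta V\,\xi}\le C\bigl(V+\sqrt V\,\abs{\gV}\bigr)\abs{\xi}$ on $\XT$, for all $\xi$ tangent to $M$ at $\theta$;
\item[{\bf [SA]}] $\X$, $\Theta$, and $V$ are semialgebraic.
\end{itemize}
Property {\bf [TR]} says that a motion of $\theta$ at unit speed can be offset by a motion of $x$ at speed $O(\sqrt V)$, up to a change of $\log V$ at a bounded rate.

Along a solution of~\eqref{eq:flow}, {\bf [TR]} and Young's inequality give
\begin{equation}\label{eq:Vdot}
\dot V\;\le\;-\eta\abs{\gV}^2+C\rho\bigl(V+\sqrt V\abs{\gV}\bigr)\;\le\;-\frac\eta2\abs{\gV}^2+C(\rho+\rho^2)V .
\end{equation}
Since $\abs{\gV}^2$ may be comparable to $V$, this does not give a bound that is uniform in time when $\rho$ is large. We will make up the difference with $\abs{x}^2$, on which the drift has no direct effect.

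\subsection{An asymptotic Euler inequality}

We use two standard facts from real algebraic geometry~\cite{bcr,dries}. A semialgebraic family of nonempty sets admits a semialgebraic selection. A semialgebraic function of one variable $s$ is given, for large $s$, by a convergent Puiseux series in $1/s$, which may be differentiated term by term.

\begin{lemma}\label{lem:euler}
Under the five assumptions, there are $a\in(0,1/2]$ and $s_0>\max\bar V$ such that
\begin{equation}\label{eq:euler}
2\,\gV\cdot x+\tfrac14V^{-a}\abs{\gV}^2\;\ge\;V
\qquad\text{at all points of $\XT$ where $V\ge s_0$.}
\end{equation}
\end{lemma}

\begin{proof}
For $s>\max\bar V$, the level set $\{V=s\}$ in $\XT$ is compact, and $\gV\ne0$ on it. It is nonempty, because the component of $\X_\theta$ that contains $\bar x(\theta)$ is not compact, so that $V$ is unbounded on that component. Let $m(s)$ be the maximum over this level set of
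\[
\frac{V-\gV\cdot x}{\sqrt V\,\abs{\gV}} ,
\]
and select a maximizer $(x(s),\theta(s))$ semialgebraically. Expand its coordinates in Puiseux series, and let $1/a$ be an even integer that is a common denominator of the exponents.

By {\bf [QG]}, no exponent in $x(s)$ exceeds $1/2$. The operator $2s\,d/ds$ fixes $s^{1/2}$. Also, $\theta(s)$ is bounded. Therefore
\[
2s\,x'(s)=x(s)+O(s^{1/2-a}),\qquad s\,\theta'(s)=O(s^{-a}).
\]
Differentiate the identity $V(x(s),\theta(s))=s$ and multiply by $2s$. The vector $\theta'(s)$ is tangent to $M$, so {\bf [TR]} gives, along the curve,
\[
2s\;\le\;\gV\cdot x+Cs^{1/2-a}\abs{\gV}+Cs^{1-a}.
\]
For large $s$ the last term is at most $s$, and thus $m(s)\le Cs^{-a}$. By the definition of $m$, at \emph{every} point where $V$ is large,
\[
V-\gV\cdot x\;\le\;CV^{1/2-a}\abs{\gV}\;\le\;\tfrac12V+\tfrac12C^2V^{-2a}\abs{\gV}^2 .
\]
It remains to take $s_0$ so large that also $C^2s_0^{-a}\le1/4$.
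\end{proof}

\subsection{Gradient flow with drift is ISS}

\begin{theorem}\label{thm:general}
Suppose that {\bf [SV]}, {\bf [PD]}, {\bf [QG]}, {\bf [TR]}, {\bf [SA]} hold. Then system~\eqref{eq:flow} is ISS, for every $\eta>0$.

If, in addition, $\abs{\gV}^2\ge cW$ on a neighborhood of $\A$ in $\XT$, then there are $C,\lambda,\nu>0$ such that every solution satisfies
\begin{equation}\label{eq:exp}
W(t)\;\le\;Ce^{-\lambda t}\bigl(W(0)+W(0)^2\bigr)+C\bigl(\norm\rho_\infty+\norm\rho_\infty^{\nu}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Take $a$ and $s_0$ from Lemma~\ref{lem:euler}. By {\bf [QG]}, there is a $b>0$ such that $\abs x^2\ge b$ implies $V\ge s_0$. Let $h$ be a $C^1$ function with $0\le h'\le1$, such that $h=0$ on $[0,b]$ and $h'=1$ on $[b+1,\infty)$. Define
\[
U:=h(\abs x^2)+\frac{V^{1-a}-\bar V^{1-a}}{1-a},
\qquad
D:=2h'(\abs x^2)\,\gV\cdot x+\tfrac12V^{-a}\abs{\gV}^2 .
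\]
The term with $h$ vanishes near $\A$, so $U$ is a size function.

We differentiate $U$ along a solution. The contribution of $u$ to the first term is at most $2\abs x\abs u\le C\rho\sqrt V$. The contribution of $\bar V$ is at most $C\rho$, by Lemma~\ref{lem:W}. Since $a\le1/2$, both are bounded by $C\rho V^{1-a}$. Together with~\eqref{eq:Vdot}, this gives
\begin{equation}\label{eq:Udot}
\dot U\;\le\;-\eta D+C(\rho+\rho^2)V^{1-a}.
\end{equation}

Next we bound $D$ from below. Wherever $h'>0$, inequality~\eqref{eq:euler} applies. Hence, on all of $\XT$,
\begin{equation}\label{eq:D}
D\;\ge\;h'(\abs x^2)\,V+\tfrac14V^{-a}\abs{\gV}^2 .
\end{equation}
So $D$ is positive off $\A$, and it clearly vanishes on $\A$. If $\abs x^2\ge b+1$, then $D\ge V$. If $\abs x^2\le b+1$ and $V\ge s_0$, then~\eqref{eq:euler} and Young's inequality give
\[
V\;\le\;\tfrac12V^{-a}\abs{\gV}^2+4(b+1)V^a ,
\]
so that $V^{-a}\abs{\gV}^2\ge V$ once $V$ is large. We conclude that there is an $s_1$ such that $D\ge V/4$ wherever $V\ge s_1$. In particular $D$ is a size function, and $V\le 4D+s_1$ everywhere.

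Substitute this last bound into~\eqref{eq:Udot}, and apply Young's inequality with exponents $1/(1-a)$ and $1/a$. The result is
\begin{equation}\label{eq:Ufinal}
\dot U\;\le\;-\frac\eta2D+C\bigl(\rho+\rho^{2/a}\bigr),
\end{equation}
and ISS follows from Lemma~\ref{lem:lyap}.

Under the additional hypothesis we have $D\ge cW$. This holds near $\A$ by~\eqref{eq:D}, for $V\ge s_1$ as just shown, and on the remaining set by compactness. Concavity of $s\mapsto s^{1-a}$ gives
\[
V^{-a}W\;\le\;U\;\le\;h(\abs x^2)+\bar V^{-a}W\;\le\;CW ,
\]
where the last step uses that $h(\abs x^2)\le CV$, and that $h(\abs x^2)$ vanishes unless $V\ge s_0>\max\bar V$. Thus~\eqref{eq:Ufinal} becomes $\dot U\le-\lambda U+C(\rho+\rho^{2/a})$ for some $\lambda>0$. Finally, $W\le V^aU\le C(1+\sqrt W)U$ implies $W\le C(U+U^2)$. This proves~\eqref{eq:exp} with $\nu=4/a$.
\end{proof}

Only the magnitude of the error along the solution enters the proof. So errors of the form $G(x)u$, with $G$ bounded and locally Lipschitz as in~\cite{sontag22}, are covered as well.

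\begin{remark}
Some tameness assumption is needed, because a spiral valley acts as a screw pump when it is rotated. Let $x\in\R^2$, let $\Theta=M$ be the unit circle, let $\eta=1$, and put
\[
V=1+\abs x^2(2+\sin\psi),\qquad\psi=\arg x-\arg\theta-4\log\abs x .
\]
The radial and angular components of $\gV$ are $\abs x(4+2\sin\psi-4\cos\psi)$ and $\abs x\cos\psi$. All the assumptions hold except {\bf [SA]}. For $\arg\theta(t)=-t$ and $u=0$, every circle centered at the origin carries a solution with $\psi\equiv0$. Hence the system is not ISS.
\end{remark}

\section{Application to the LQR problem}

\subsection{The cost and its derivatives}

We treat together the continuous-time (CT) plant $\dot z=Az+Bv$ and the discrete-time (DT) plant $z^+=Az+Bv$, with $z\in\R^n$ and $v\in\R^m$. In both cases the gain evolves by a differential equation. Let $\theta=(A,B)$, $v=-Kz$, and $F:=A-BK$. The gain $K$ plays the role of $x$, and
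\[
\X:=\{(K,\theta)\mid F\text{ is stable}\},
\]
where stable means Hurwitz (CT) or Schur (DT). Fix positive definite weights $Q$ and $R$, and a positive definite covariance $\Sigma$ of the initial state. Define $P$ and $Y$ by
\[
\begin{array}{lll}
\text{CT:}&F^TP+PF+Q+K^TRK=0,\qquad&FY+YF^T+\Sigma=0,\\[2pt]
\text{DT:}&F^TPF-P+Q+K^TRK=0,\qquad&FYF^T-Y+\Sigma=0 .
\end{array}
\]
The cost is the rational function
\[
J(K,\theta):=\tr(P\Sigma)=\tr\bigl((Q+K^TRK)Y\bigr).
\]

Write $\ip{G}{H}_Y:=\tr(GYH^T)$, with associated norm $\norm\cdot_Y$. Let $\tilde P:=P$ (CT) or $\tilde P:=PF$ (DT), and let $E:=RK-B^T\tilde P$. Differentiation of the Lyapunov equations gives
\begin{equation}\label{eq:derivs}
\gJ=2EY,\qquad \partial_\theta J\,(\delta A,\delta B)=2\ip{\tilde P}{\delta A-\delta B\,K}_Y .
\end{equation}
For stabilizable $\theta$, a star marks the values at the optimal gain $K_*(\theta)$. These are smooth functions of $\theta$, by the implicit function theorem applied to the Riccati equation~\cite{delchamps}.

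Put $\Delta:=K-K_*$. The standard formula for the difference of two costs~\cite{fazel,cjs} reads $J-J_*=2\ip E\Delta_{Y_*}-\ip{\tilde R\Delta}{\Delta}_{Y_*}$, with $\tilde R=R$ (CT) or $\tilde R=R+B^TPB$ (DT). Consequently
\begin{equation}\label{eq:diff}
2\ip E\Delta_{Y_*}\;\ge\;J-J_*+\lambda_{\min}(R)\norm\Delta_{Y_*}^2 .
\end{equation}

The following facts are well known for a fixed plant~\cite{fazel,mohammadi}. We check that they hold uniformly.

\begin{lemma}\label{lem:basic}
Let $\Theta$ be a compact set of stabilizable pairs. On $\XT$:
\begin{itemize}
\item[(a)] $\tr P+\tr Y+\norm K_Y^2\le CJ$;
\item[(b)] $1+\abs K\le CJ$ (CT), and $1+\abs K^2\le CJ$ (DT);
\item[(c)] $J$ satisfies {\bf [SV]} and {\bf [PD]};
\item[(d)] $\abs{\gJ}^2\ge c(J-J_*)$ on each sublevel set, with $c$ depending on that set.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the two formulas for $J$.

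For (b), note that $J\ge c\,\lambda_{\min}(Y)(1+\abs K^2)$. In the DT case, $Y\succeq\Sigma$. In the CT case, testing the equation for $Y$ on an eigenvector of $Y$ gives $2\abs F\lambda_{\min}(Y)\ge\lambda_{\min}(\Sigma)$, and $\abs F\le C(1+\abs K)$.

Along a sequence in a sublevel set, $K$ and $P$ are bounded by (a) and (b). A limit point satisfies the Lyapunov equation with $P\succeq0$. Testing that equation on the eigenvectors of $F$ shows that $F$ is stable, since $Q\succ0$. This proves {\bf [SV]}.

Completing the square in~\eqref{eq:diff} gives $J-J_*\le C\abs E^2$. As $Y^{-1}$ is bounded on sublevel sets, this proves (d). Finally, $\gJ=0$ means $E=0$, which forces $\Delta=0$ by~\eqref{eq:diff}. This is {\bf [PD]}.
\end{proof}

\subsection{Transport by the feedback group}

The \emph{feedback class} of $(A,B)$ is the set $M$ of all pairs
\begin{equation}\label{eq:group}
\bigl(G(A+B\Lambda)G^{-1},\;GBH^{-1}\bigr),
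\end{equation}
where $G$ and $H$ are invertible and $\Lambda$ is arbitrary. Stabilizability is a property of the class. By Brunovsk\'y's theorem~\cite{brunovsky}, two controllable pairs are in the same class if and only if they have the same controllability indices, that is, the same ranks of $[B,AB,\dots,A^jB]$ for all $j$. For $m=1$, all controllable pairs form one class. For every $m$, one class is open and dense.

As an orbit of a semialgebraic group action, $M$ is a semialgebraic embedded submanifold~\cite[Appendix B]{gibson}. Its tangent space at $(A,B)$ consists of the vectors
\begin{equation}\label{eq:tangent}
\xi=(SA-AS+BL,\;SB-BT),
\end{equation}
where $S$, $T$, and $L$ are arbitrary matrices of the appropriate sizes.

\begin{lemma}\label{lem:transport}
Let $\Theta$ be a compact subset of a feedback class $M$ of stabilizable pairs. Then on $\XT$, for all $\xi$ tangent to $M$,
\begin{equation}\label{eq:transport}
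\abs{\partial_\theta J\,\xi}\;\le\;C\bigl(J+(1+\abs K)\abs{\gJ}\bigr)\abs\xi .
\end{equation}
\end{lemma}

\begin{proof}
The linear map $(S,T,L)\mapsto\xi$ in~\eqref{eq:tangent} depends continuously on $\theta$ and has constant rank on $M$. Its smallest nonzero singular value is therefore bounded below on $\Theta$, and we may choose $\abs S+\abs T+\abs L\le C\abs\xi$.

Apply the gain $H(K+\Lambda)G^{-1}$ to the plant~\eqref{eq:group}. The closed-loop matrix is $GFG^{-1}$, so the cost is
\[
\tr\Bigl(\bigl[G^TQG+(K+\Lambda)^TH^TRH(K+\Lambda)\bigr]\,Y_G\Bigr),
\]
where $Y_G$ solves the equation for $Y$ with the same $F$, and with $G^{-1}\Sigma G^{-T}$ in place of $\Sigma$. Take $G=I+sS$, $H=I+sT$, $\Lambda=sL$, and differentiate at $s=0$:
\[
\partial_\theta J\,\xi+\gJ\cdot(TK+L-KS)\;=\;2\tr(QSY)+2\ip{RK}{TK+L}_Y-2\tr(PS\Sigma).
\]
By Lemma~\ref{lem:basic}(a), the right-hand side is at most $CJ\abs\xi$ in absolute value.
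\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:lqr}
Let $\Theta$ be a compact set of controllable pairs with the same controllability indices or, more generally, a compact subset of one feedback class of stabilizable pairs. Let $\eta>0$ be arbitrary, and consider
\[
\dot K=-\eta\,\gV(K,\theta(t))+u(t).
\]
\begin{itemize}
\item[(i)] Let $V=J$, in the CT or the DT case. For every Lipschitz $\theta:[0,\infty)\to\Theta$, every bounded $u$, and every $K(0)$ that stabilizes $\theta(0)$, the solution exists for all $t\ge0$. In particular, $K(t)$ stabilizes $\theta(t)$ for all $t$.
\item[(ii)] Let $V=J$ in the DT case, or $V=J^2$ in the CT case. Then the system is ISS, and it satisfies~\eqref{eq:exp}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By~\eqref{eq:transport} and Young's inequality,
\begin{align*}
\dot J&\;\le\;-\frac\eta2\abs{\gJ}^2+C(\rho+\rho^2)\bigl(1+J+\abs K^2\bigr),\\
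\frac{d}{dt}\abs K^2&\;\le\;\frac\eta2\abs{\gJ}^2+(2\eta+1)\abs K^2+\rho^2 .
\end{align*}
Add these and apply Gronwall's inequality. It follows that $J$ is bounded on bounded time intervals, and {\bf [SV]} gives existence for all time.

(ii) Each point of the class $M$ is the center of a closed ball whose intersection with $M$ is compact. Covering $\Theta$ by finitely many such intersections, we may enlarge it to a compact semialgebraic subset of $M$. Then {\bf [SA]} holds.

Lemma~\ref{lem:basic} gives {\bf [SV]}, {\bf [PD]}, and the local inequality $\abs{\gV}^2\ge cW$, for both choices of $V$. It also gives $1+\abs K\le C\sqrt V$, and hence {\bf [QG]}. Inequality~\eqref{eq:transport} holds with $V$ in place of $J$, as one sees in the CT case by multiplying it by $2J$. With $1+\abs K\le C\sqrt V$, this is {\bf [TR]}. Now apply Theorem~\ref{thm:general}.
\end{proof}

In the CT case, (ii) is false for $V=J$ even if $\theta$ is constant. For a scalar plant with $B>0$, the derivative $J'(K)$ stays bounded as $K\to\infty$, so a large constant $u$ makes $K$ diverge~\cite{cjs}.

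One consequence concerns the search for a first stabilizing gain. Discounting the cost amounts to replacing the plant by $(A-\sigma I,B)$ with $\sigma\ge0$ (CT), or by $(\sigma A,\sigma B)$ with $0<\sigma\le1$ (DT). Under a strong enough discount, $K=0$ has finite cost. Discount methods such as those in~\cite{lamperski,perdomo} remove the discount in steps that are adapted to the current gain. For the flow, any schedule will do.

\begin{corollary}
Let $(A,B)$ be controllable. Let $\sigma(t)$, $t\in[0,T]$, be any Lipschitz discount schedule that starts where $K=0$ has finite cost and ends with no discount. For any $\eta>0$ and any bounded $u$, the perturbed gradient flow of the discounted cost with $K(0)=0$ exists on $[0,T]$, and $K(T)$ stabilizes $(A,B)$.
\end{corollary}

\begin{proof}
Discounting does not change the ranks of $[B,AB,\dots,A^jB]$, so Theorem~\ref{thm:lqr}(i) applies.
\end{proof}

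\subsection{Finite escape when the structure changes}

Lemma~\ref{lem:basic} holds on every compact set of stabilizable pairs, and the optimal gain is a smooth function on such a set. One might therefore expect the restriction to one feedback class to be an artifact of the proof. It is not.

\begin{theorem}\label{thm:escape}
Let $Q$, $R$, $\Sigma$ be identity matrices, and let $\eta>0$. In the DT case there is a controllable pair $\theta^\circ$ with $n=m=2$, and in the CT case there is a stabilizable pair $\theta^\circ$ with $n=3$ and $m=1$, with the following property. For every $r>0$ there are a finite $T$, a $C^\infty$ curve $\theta$ on $[0,T]$ with
\[
\abs{\theta(t)-\theta^\circ}\le r,\qquad\abs{\dot\theta(t)}\le r,
\]
and a solution of $\dot K=-\eta\gJ(K,\theta(t))$ on $[0,T)$ such that $\abs{K(t)}\to\infty$ as $t\to T$.
\end{theorem}

The initial gain depends on $r$. For small $r$, the closed ball of radius $r$ about $\theta^\circ$ consists of controllable (DT) or stabilizable (CT) pairs.

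\begin{proof}
By rescaling time we may take $\eta=1/2$, so that the equation is $\dot K=-EY$. We place the escape at $t=0$, and work on a short interval $[-T,0)$. In each case we prescribe $K$ and $F$, and then find the plant. Let $\varepsilon>0$ be small.

\smallskip\noindent\emph{Discrete time.} Define
\[
\ell=1+\varepsilon t,\qquad\delta=\frac{1-\ell^2}2,\qquad q=\frac{\delta(1+\delta)}\ell,\qquad\mu=\frac{1-\delta^2}\ell-\dot q .
\]
Note that $\mu(0)=1+\varepsilon$. Let $k$ be a positive solution of $\dot k=k(\ell\mu-\delta)/\delta^2$ on $[-T,0)$, and put $g=k^2/(1+k^2)$. Set
\[
A=\begin{pmatrix}\ell+2\mu g&1+2\mu qg\\0&0\end{pmatrix},\quad
B=\begin{pmatrix}2\mu g/k&-\ell-2\delta qg\\0&1\end{pmatrix},\quad
K=\begin{pmatrix}k&qk\\0&0\end{pmatrix}.
\]
Then $F=\left(\begin{smallmatrix}\ell&1\\0&0\end{smallmatrix}\right)$ is Schur, and the Lyapunov equations give
\[
Y=\diag(1/\delta,1),\qquad P_{11}=\frac{1+k^2}{2\delta},\qquad P_{21}=qk^2+\ell P_{11}=(\ell+2\delta qg)P_{11}.
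\]
So the first row of $B^TPF$ is $(\mu k/\delta)(\ell,1)$, and its second row is zero. Thus
\[
-EY=\begin{pmatrix}k(\ell\mu-\delta)/\delta^2&k(\mu/\delta-q)\\0&0\end{pmatrix}.
\]
The first entry is $\dot k$. The second is $(qk)^{\textstyle\cdot}$, because
\[
\frac{(qk)^{\textstyle\cdot}}k=\dot q+\frac{(1+\delta)\mu}\delta-\frac{1+\delta}\ell=\frac\mu\delta-q
\]
by the definition of $\mu$. Hence $K$ is a solution.

Near $t=0$ we have $\dot k/k\ge c/t^2$, so $k\ge c\,e^{c/\abs t}$. Each derivative of $1/k$ is $1/k$ times a rational function of $t$. Therefore $1/k$ extends smoothly to $t=0$, with all derivatives equal to zero there. Now $\theta=\Psi(\ell,\varepsilon,1/k)$ for a fixed map $\Psi$ that is smooth near $(1,0,0)$, and
\[
\theta^\circ:=\Psi(1,0,0)=\left(\begin{pmatrix}3&1\\0&0\end{pmatrix},\begin{pmatrix}0&-1\\0&1\end{pmatrix}\right).
\]
This pair is controllable from its second input. Since $\theta(0)=\theta^\circ+O(\varepsilon)$ and $\dot\theta(0)=O(\varepsilon)$, it suffices to take first $\varepsilon$ and then $T$ small.

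\smallskip\noindent\emph{Continuous time.} Let
\[
S=\begin{pmatrix}1&0&0\\-2&1&0\\-3&3&1\end{pmatrix},\qquad
\Omega=\begin{pmatrix}0&0&0\\0&0&-1\\0&1&0\end{pmatrix},\qquad
h=(1,1,0)S=(-1,1,0).
\]
With $\delta=-\varepsilon t$ and $k=\exp(1/(2\varepsilon\delta))$, so that $\dot k=k/(2\delta^2)$, put
\[
F=S^{-1}\Omega S-\delta I,\qquad K=kh .
\]
The matrix $F$ is Hurwitz, and $P$ and $Y$ are determined by $F$ and $K$ alone. Define
\[
B:=P^{-1}\bigl(K^T+Y^{-1}\dot K^T\bigr),\qquad A:=F+BK .
\]
Then $A-BK=F$ and $\dot K=-(K-B^TP)Y$, so $K$ is a solution.

Let $\hat Y=2\delta Y$ and $\hat P=2\delta P/k^2$. Then
\[
B=b/k,\qquad A=F+bh,\qquad\text{where }b:=2\hat P^{-1}\bigl(\delta I+\hat Y^{-1}\bigr)h^T .
\]
For a trigonometric polynomial $f$, the function $2\delta\int_0^\infty e^{-2\delta s}f(s)\,ds$ is rational in $\delta$, and its value at $\delta=0$ is the mean of $f$. It follows that $\hat Y$ and $\hat P$ are smooth functions of $(\delta,1/k)$ near $(0,0)$. Their values at that point are found by averaging $SS^T$ and $(1,1,0)^T(1,1,0)$ over the rotations $e^{s\Omega}$:
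\[
S\hat YS^T=\diag(1,12,12),\qquad S^{-T}\hat PS^{-1}=\diag(1,\tfrac12,\tfrac12).
\]
These are invertible, so $\theta$ is a fixed smooth function of $(\delta,1/k)$ near $(0,0)$. Since $Sh^T=(-1,3,6)^T$, at that point we have $Sb=(-2,1,2)^T$. The value of $\theta$ there is thus $\theta^\circ=(A^\circ,0)$, with
\[
SA^\circ S^{-1}=\Omega+(-2,1,2)^T(1,1,0).
\]
The characteristic polynomial of $A^\circ$ is $s^3+s^2+3s+2$, which is Hurwitz. So $\theta^\circ$ is stabilizable. Again $\dot\theta(0)=O(\varepsilon)$, and we finish as before.
\end{proof}

In the DT example, the flow keeps raising the gain of the fading actuator and never uses the healthy one. In the CT example, the plant is open-loop stable throughout, so the zero gain would have been safe.

\subsection{The natural gradient flow}

The natural gradient of $J$ is $\gJ\,Y^{-1}=2E$. Its flow has no escape of the above kind.

\begin{theorem}\label{thm:natural}
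Let $\Theta$ be any compact set of stabilizable pairs, CT or DT, and let $\eta>0$. For every Lipschitz $\theta:[0,\infty)\to\Theta$, every bounded $u$, and every $K(0)$ that stabilizes $\theta(0)$, the solution of
\[
\dot K=-2\eta E+u
\]
exists for all $t\ge0$. Moreover, there is an $r_0>0$, independent of $K(0)$, such that the ISS estimate holds for all inputs with $\norm{\dot\theta}_\infty\le r_0$.
\end{theorem}

\begin{proof}
We first find a substitute for Lemma~\ref{lem:transport}. Let $N:=Q+K_*^TRK+\Delta^TE$. Since $F_*=F+B\Delta$ and $B^T\tilde P=RK-E$, the equation for $P$ can be rewritten as $F_*^TP+PF+N=0$ (CT) or $F_*^TPF-P+N=0$ (DT). Thus
\[
P=\int_0^\infty e^{sF_*^T}Ne^{sF}\,ds\quad\text{(CT)},\qquad
P=\sum_{j\ge0}(F_*^T)^jNF^j\quad\text{(DT)}.
\]
We have $e^{sF}Ye^{sF^T}\preceq Y$ (CT) and $FYF^T\preceq Y$ (DT). So right multiplication by $e^{sF}$, respectively by $F$, does not increase $\norm\cdot_Y$. The matrices $F_*$ form a compact set of stable matrices. Hence
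\[
\norm{\tilde P}_Y\;\le\;C\norm N_Y\;\le\;C\bigl(\sqrt J+\abs\Delta\,\norm E_Y\bigr).
\]
By~\eqref{eq:derivs} and Lemma~\ref{lem:basic}(a), it follows that along a solution
\begin{align*}
\dot J&\;\le\;-4\eta\norm E_Y^2+C\sqrt J\,\norm E_Y\bigl(\abs u+\abs\Delta\abs{\dot\theta}\bigr)+CJ\abs{\dot\theta}\\
&\;\le\;CJ\bigl(\abs u^2+\abs\Delta^2\abs{\dot\theta}^2+\abs{\dot\theta}\bigr).
\end{align*}
On the other hand, by~\eqref{eq:diff} and the smoothness of $K_*$ and $Y_*$,
\[
\frac d{dt}\norm\Delta_{Y_*}^2\;\le\;-c\bigl(J-J_*+\norm\Delta_{Y_*}^2\bigr)+C\abs\Delta\abs u+C\abs{\dot\theta}\bigl(1+\abs\Delta^2\bigr).
\]
Consider the size function $U:=\norm\Delta_{Y_*}^2+\log(J/J_*)$. Since $J-J_*\ge J_*\log(J/J_*)$, the last two inequalities give
\[
\dot U\;\le\;-cU+C\bigl(\abs{\dot\theta}+\abs{\dot\theta}^2\bigr)(1+U)+C\abs u^2 .
\]
Gronwall's inequality yields existence for all time. If $C(r_0+r_0^2)\le c/2$, it also yields the ISS estimate.
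\end{proof}

\section{ISS and adaptive control}\label{sec:adaptive}

We now put the plant in the loop. Let $\Theta$ be a known compact \emph{convex} set that satisfies the hypothesis of Theorem~\ref{thm:lqr}, and view its elements as matrices $[A\;\;B]$. The true plant is
\[
z_{j+1}=\vartheta_j\phi_j+w_j,\qquad\phi_j:=\begin{pmatrix}z_j\\v_j\end{pmatrix},
\]
where $\vartheta_j\in\Theta$ is unknown and $w$ is a bounded disturbance whose bound is also unknown.

The estimate is updated by the classical projection algorithm:
\[
e_j:=z_{j+1}-\theta_j\phi_j,\qquad
\theta_{j+1}:=\Pi_\Theta\bigl(\theta_j+e_j\phi_j^T/\abs{\phi_j}^2\bigr).
\]
Here $\Pi_\Theta$ is the nearest-point projection, and $\theta_{j+1}:=\theta_j$ if $\phi_j=0$. Let $\theta(t)$ interpolate the $\theta_j$ linearly, and let $K(t)$ solve $\dot K=-\eta\gJ(K,\theta(t))$ for the DT cost. The control is $v_j=-K_jz_j$, where $K_j:=K(j)$. The initial gain has to stabilize the initial estimate $\theta_0\in\Theta$, but it need not stabilize the true plant.

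\begin{theorem}\label{thm:adaptive}
For $\Theta$ as above, every $\eta>0$, and every $J_0>0$, there are $C,\varepsilon>0$ and $\lambda\in(0,1)$ with the following property. If $J(K_0,\theta_0)\le J_0$ and $\abs{\vartheta_{j+1}-\vartheta_j}\le\varepsilon$ for all $j$, then the controller is well defined, and
\[
\abs{z_j}\;\le\;C\lambda^j\abs{z_0}+C\norm w_\infty
\qquad\text{for all $z_0$, $w$, and $j$.}
\]
\end{theorem}

\begin{proof}
In this proof the constants may depend on $J_0$. Whatever the data, $\abs{\dot\theta}\le\diam\Theta$. By Theorem~\ref{thm:lqr}(ii), $(K(t),\theta(t))$ is defined for all $t$ and stays in a fixed compact subset of $\XT$. On that set, $K$, $P$, $P^{-1}$, and $\partial_\theta J$ are bounded, and $P$ is Lipschitz.

Let $P_j$ and $F_j$ be the values at $(K_j,\theta_j)$, and put $\norm z_j:=(z^TP_jz)^{1/2}$. The Lyapunov equation gives $\norm{F_jz}_j\le\lambda_0\norm z_j$ for a fixed $\lambda_0\in(0,1)$. For $z_j\neq0$, let
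\[
a_j:=\abs{e_j}/\abs{\phi_j},\qquad d_j:=\abs{K_{j+1}-K_j}.
\]
Since $z_{j+1}=F_jz_j+e_j$ and $\abs{\theta_{j+1}-\theta_j}\le a_j$, we have
\begin{equation}\label{eq:step}
\norm{z_{j+1}}_{j+1}\;\le\;\lambda_0\,e^{C(a_j+d_j)}\norm{z_j}_j .
\end{equation}

Let $\varepsilon\in(0,1]$, to be fixed below, and call an index $j$ \emph{large} if $\varepsilon\abs{z_j}>\norm w_\infty$. The projection is nonexpansive, and $(\theta_j-\vartheta_j)\phi_j=w_j-e_j$. So for a large index,
\[
\abs{\theta_{j+1}-\vartheta_j}^2\;\le\;\abs{\theta_j-\vartheta_j}^2-a_j^2+\frac{2\,w_j\cdot e_j}{\abs{\phi_j}^2}
\;\le\;\abs{\theta_j-\vartheta_j}^2-\tfrac12a_j^2+2\varepsilon^2 .
\]
Replacing $\vartheta_j$ by $\vartheta_{j+1}$ on the left costs at most $2\varepsilon\diam\Theta$. Summing over any $L\ge1$ consecutive large indices, we obtain
\[
\sum a_j^2\;\le\;C(1+\varepsilon L).
\]
Integrating $\dot J=-\abs{\dot K}^2/\eta+\partial_\theta J\,\dot\theta$ over the corresponding time interval, we also obtain
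\[
\sum d_j^2\;\le\;\int\abs{\dot K}^2\,dt\;\le\;C\Bigl(1+\sum a_j\Bigr).
\]
Two applications of the Cauchy--Schwarz inequality give $\sum(a_j+d_j)\le C(L^{3/4}+\varepsilon^{1/4}L)$. None of these constants depends on $\varepsilon$. Fix $\lambda\in(\lambda_0,1)$, and then fix $\varepsilon$ small enough. By~\eqref{eq:step},
\begin{equation}\label{eq:run}
\abs{z_j}\le C\lambda^{j-i}\abs{z_i}\qquad\text{whenever $i,\dots,j-1$ are all large.}
\end{equation}

Given $j$, take the least $i\le j$ for which $i,\dots,j-1$ are all large. If $i=0$, then~\eqref{eq:run} is the desired bound. Otherwise $i-1$ is not large, so $\abs{z_i}\le C\abs{z_{i-1}}+\abs{w_{i-1}}\le C\norm w_\infty$, and~\eqref{eq:run} again gives the bound.
\end{proof}

\section{Discussion}

The ISS analysis of policy optimization in~\cite{sontag22,cjs,cjsb}, surveyed in~\cite{sontag25}, treats additive errors for a fixed plant. ISS with respect to the rate of change of a parameter was obtained in~\cite{poveda} for losses defined on the whole of Euclidean space, a result that is pointed out in the discussion section of~\cite{sontag22}. Theorems~\ref{thm:general} and~\ref{thm:lqr} concern what is new when the two settings are combined, namely that the boundary of the domain is itself driven by the input.

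The results that we know on LQR gradient methods for changing plants take one of two routes. In~\cite{giessler}, the flow is projected onto a set of gains that stabilize the whole family of plants, and fast variation is allowed under a quadratic stability condition. Policy gradient adaptive control~\cite{zhao,sforni,laurent} relies instead on persistently exciting data, an initial gain that stabilizes the true plant, and small steps or small changes of the model. Those works use explicit gradient steps and address convergence to the optimal gain. Theorem~\ref{thm:adaptive} does neither, and it needs a known convex set of plants, but it removes the requirements just listed.

Several ingredients are borrowed. The last part of the proof of Theorem~\ref{thm:adaptive}, which splits time according to the size of the disturbance relative to the state, follows Miller and Shahab~\cite{miller}, who recompute a pole placement controller at each step. The quadratic term in the proof of Theorem~\ref{thm:natural} comes from the fixed-plant analysis in~\cite{cjs}. The comparison of a function with its radial derivative along Puiseux curves is a classical device in the study of analytic gradient flows~\cite{kmp}. The role of {\bf [TR]} in Lemma~\ref{lem:euler} is to make that comparison uniform in the parameter.

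Three questions remain. For the unsquared continuous-time cost, we have shown that the gain stays stabilizing, but we do not know whether an ISS estimate holds for all inputs below a threshold that is independent of the initial gain. Theorem~\ref{thm:escape} shows that some changes of feedback class allow finite escape, but it does not say which ones do. Finally, all our results concern flows. A jump of the plant can make the cost of the current gain infinite, so an analogue for steepest descent would have to subdivide the change of the plant, and it would be useful to know how many line searches that takes.

\end{document}
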